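\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\textbf{Poisson Regression under Multivariate Sample Selection:
Identification without Full Rank or Continuous Regressors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies identification in the Poisson regression model with $m$
correlated selection equations and jointly normal errors. Given an identified
selection subsystem, \citet{morozov} showed that the conditional mean
identifies the outcome parameters without an exclusion restriction if the
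regressors vary over an open set and the matrix $A$ of selection coefficients
has rank $m$. This requires at least $m$ continuous regressors.

We replace the open set by any grid with $3\cdot 8^m$ values per regressor, and
we prove that a threshold valid for all grids must grow exponentially in $m$.
On such a support the outcome slopes are identified for every $A$. All outcome
parameters are identified, at every parameter value and for every nonsingular
correlation matrix $R$ of the selection errors, if and only if the rows of $A$
are nonzero and pairwise distinct. Thus, one regressor with finitely many
values can identify a model with any number of selection equations.

For almost every $R$ it is enough that $A\neq0$, unless $m=2$ and the two rows
coincide. For each fixed pair $(A,R)$, we also give a necessary and sufficient
condition for identification at almost every parameter value.
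\end{abstract}

\section{Introduction}

Numbers of patents, trips and medical visits are often recorded only for units
that have passed several filters. A firm has to carry out research and file an
application before its patents can be counted, and a respondent has to join a
survey and answer the relevant question. If the unobserved determinants of
these decisions also affect the count, Poisson regression on the selected
sample is in general inconsistent. The same observed characteristics usually
matter at every stage, so excluded variables are hard to find.

The correction for a continuous outcome goes back to \citet{heckman}.
\citet{greene} and \citet{terza} developed count-data models with one selection
equation, and \citet{morozov} extended the conditional mean of \citet{terza} to
any number $m$ of equations. He also proved that the outcome parameters are
identified without an exclusion restriction when the regressors vary over an
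open set and the matrix of selection coefficients has rank $m$. His proof
extends the conditional mean by analyticity and then sends the selection
indices to infinity, holding one of them fixed at a time.

\citet{dolgikh} recently refined this type of argument for a different model,
the sequential multivariate probit. They replace full rank by geometric
conditions that can hold for any number of equations with four continuous
regressors, but not with fewer. Discrete regressors are more difficult:
\citet{hanlee} show that a bivariate probit with a dummy endogenous regressor
is not identified from a common binary covariate. Without a parametric error
distribution, \citet{honore} obtain bounds in the absence of an exclusion
restriction, and \citet{kim} studies semiparametric models with ordered and
multinomial selection.

However, a limit argument needs directions that separate the selection
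equations from each other. With a single regressor that enters every equation
there are no such directions. If this regressor raises one index and lowers
another, the probability of selection even tends to zero at both ends of the
line. The present paper identifies the model of \citet{morozov} by a different
method, keeping his assumptions of normality and an identified selection
subsystem. We find the exact condition on the selection coefficients that
replaces full rank (Theorem~\ref{th:main}). We then describe what is identified
when this condition fails (Theorems~\ref{th:aeR} and~\ref{th:fixedR}). These
results need only a finite grid of regressor values, whose size per regressor
is exponential in $m$. Theorem~\ref{th:lower} shows that such growth cannot be
avoided in the worst case.

The proofs use several known tools. We expand normal orthant probabilities in
the iterated integrals of \citet{chen}, which \citet{aomoto} used for centered
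orthant probabilities as functions of the correlations. The linear independence
of these integrals is proved by the argument of \citet{deneufchatel}. The
finite-support result combines a differential system of the type derived by
\citet{koyama} with the Wronskian bound of \citet{voorhoeve} and
\citet{koiran}. The lower bound is inspired by the exponentially long solution
paths of quadratic programs in \citet{gartner} and \citet{mairal}, and it uses
iterates of the tent map as in \citet{telgarsky}.

\section{Count data model with multivariate sample selection}

\subsection{Model}

We omit the observation index. Let $x\in\R^k$ collect the nonconstant
regressors, each of which may enter every equation. The selection variables are
\[
z_j=\mathbb{I}\{c_j+A_jx+u_j\geq0\},\qquad j=1,\ldots,m,
\]
where $A_j$ is row $j$ of an $m\times k$ matrix $A$. The count $y^*$ is
observed when $Z=z_1\cdots z_m$ equals one, and
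\[
\E[y^*\mid x,\varepsilon,u]=\exp\{\beta_0^{str}+x^\top\beta_x+\varepsilon\}.
\]
The vector $(\varepsilon,u)$ is independent of $x$ and normal with mean zero.
Here $u$ has unit variances and correlation matrix $R$, the variance of
$\varepsilon$ is $\sigma^2$, and
$\delta_j=\operatorname{Cov}(\varepsilon,u_j)=\sigma\rho_j$.

Put $\beta_0=\beta_0^{str}+\sigma^2/2$ and $\beta=(\beta_0,\beta_x)$. Weighting
by $e^{\varepsilon-\sigma^2/2}$ shifts the mean of $u$ by $\delta$. This gives
the conditional mean derived by \citet{morozov}:
\begin{equation}\label{eq:mean}
\mu(x;\beta,\delta)=\E[y^*\mid x,Z=1]
=e^{\beta_0+x^\top\beta_x}\,
\frac{\Phi_m(c+Ax+\delta;R)}{\Phi_m(c+Ax;R)},
\end{equation}
where $\Phi_m(\cdot\,;R)$ is the distribution function of $\mathcal N(0,R)$.

The outcome parameters $(\beta,\delta)$ range over $\R^{k+1}\times\R^m$. Every
value is feasible, since $\sigma^2$ can be taken larger than
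$\delta^\top R^{-1}\delta$. The \emph{identified set} at $(\beta,\delta)$
consists of all pairs that give the same function \eqref{eq:mean} on the
support of $x$. A parameter is \emph{identified} if it is constant on this set,
so identification is always meant globally.

\subsection{Identification without the rank condition}

The result of \citet{morozov} uses four conditions:
\begin{itemize}
\item[\textbf{A1.}] The selection parameters $(c,A,R)$ are identified.
\item[\textbf{A2.}] The errors are normal as above, $R$ is positive definite
and $\sigma^2>0$.
\item[\textbf{A3.}] The support of $x$ has an interior point.
\item[\textbf{A4.}] $\operatorname{rank}(A)=m$.
\end{itemize}
Condition A1 need not restrict $A$. For example, it holds whenever all $z_j$
are observed and the support is not contained in a hyperplane. We keep A1 and
A2 and replace the other two conditions:
\begin{itemize}
\item[\textbf{B3.}] The support of $x$ contains a grid
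$T_1\times\cdots\times T_k$, where each $T_l$ has at least $N_m=3\cdot8^m$
elements.
\item[\textbf{B4.}] The rows of $A$ are nonzero and pairwise distinct.
\end{itemize}
Clearly, A3 implies B3 and A4 implies B4. The grid points can be placed
arbitrarily. Condition B4 allows proportional rows, including rows of opposite
sign, and it can hold with $k=1$ for any $m$.

\begin{theorem}\label{th:main}
Suppose that A1, A2 and B3 hold. Then, at every $(\beta,\delta)$:
\begin{itemize}
\item[(a)] the slopes $\beta_x$ are identified, whatever the matrix $A$;
\item[(b)] if $A$ has no zero row, $\beta$ is identified and the identified set
is finite;
\item[(c)] if B4 holds, $(\beta,\delta)$ is identified.
\end{itemize}
Conversely, let $R$ be the identity matrix. If $A$ has a zero row, both
conclusions of (b) fail. If $A$ has two equal rows, $\delta$ is not identified
at some parameter values. Hence, for a given $A$, the pair $(\beta,\delta)$ is
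identified at all parameter values and for all $R$ if and only if B4 holds.
\end{theorem}

The reason is that each selection equation contributes its own normal density
to the derivative of the numerator in \eqref{eq:mean}. The location of this
density reveals $\delta_j$, and a change in $\beta$ cannot imitate it. Equations
with opposite rows could contribute terms that cancel each other. Strict
log-concavity of $\Phi_m$ shows that this does not create a second solution.
The proof is in Appendix~\ref{app:main}, together with those of the next two
statements.

First, a grid in all regressors is not needed. The following version allows,
for example, one many-valued regressor together with dummy variables.

\begin{corollary}\label{cor:line}
Let A1 and A2 hold, and let the support of $x$ not be contained in a
hyperplane. Suppose that it contains $N_m$ points on a line with direction $v$,
and that the entries of $Av$ are nonzero and pairwise distinct. Then
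$(\beta,\delta)$ is identified at every parameter value.
\end{corollary}

Second, the slopes do not depend on A1. They are identified when only the
product $Z$ of the selection variables is recorded and only an upper bound on
the number of equations is known.

\begin{corollary}\label{cor:slopes}
Consider two models that satisfy A2, each with at most $m$ selection equations
and with otherwise unrelated parameters. If they give the same
$\E[Zy^*\mid x]$ on a support that satisfies B3, they have the same $\beta_x$.
\end{corollary}

\subsection{Identification with zero or repeated rows}

The counterexamples in Theorem~\ref{th:main} have independent selection errors.
When the errors are correlated, a regressor in one equation is also informative
about the others. Below, ``almost every'' refers to Lebesgue measure, on the
off-diagonal entries in the case of $R$.

\begin{theorem}\label{th:aeR}
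Suppose that A1, A2 and B3 hold. Let $A\neq0$ and, if $m=2$, let
$A_1\neq A_2$. Then for almost every $R$ the pair $(\beta,\delta)$ is
identified at every parameter value and for every $c$. In the two excluded
cases, identification fails at some parameter values for every $R$.
\end{theorem}

Thus, for almost every $R$, one nonzero coefficient in one selection equation
identifies all $m$ covariances $\delta_j$.

To treat a particular $R$, join equations $j$ and $l$ when $R_{jl}\neq0$, and
call the connected components of this graph \emph{blocks}. Let $\Gamma$ be the
group of permutation matrices $P$ with $PA=A$ and $PRP^\top=R$.

\begin{theorem}\label{th:fixedR}
Suppose that A1, A2 and B3 hold, and fix $(c,A,R)$.
\begin{itemize}
\item[(a)] If all rows of $A$ in some block are zero, then at every parameter
value neither $\beta_0$ nor $\delta$ is identified.
\item[(b)] Otherwise, for almost every $\delta$ and every $\beta$, the
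identified set is
\[
\{(\beta,\;P(c+\delta)-c):\ P\in\Gamma\}.
\]
\end{itemize}
Hence, $(\beta,\delta)$ is identified at almost every parameter value if and
only if every block contains a nonzero row and $\Gamma$ is trivial.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:zero}. Section~\ref{sec:examples}
shows that the exceptional set in part (b) can be nonempty.

\subsection{Size of the support}

The threshold $N_m$ is much larger than the number of parameters. We do not
claim that it is the smallest possible, but its exponential growth is
necessary.

\begin{theorem}\label{th:lower}
For every $m\geq2$ there is a model with $k=1$ that satisfies A1, A2 and B4,
and a support with $2^{m-1}$ points, on which a pair with $\delta\neq0$ has the
same conditional mean as a pair with $\delta=0$ and a different intercept.
\end{theorem}

Therefore, the smallest threshold for which Theorem~\ref{th:main} holds is
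larger than $2^{m-1}$ and at most $3\cdot8^m$. The construction is given in
Appendix~\ref{app:lower}.

These bounds concern the worst placement of the support points. For a response
that is real analytic in $p$ parameters and in its input, \citet{sontag} proves
that almost every choice of $2p+1$ inputs separates all pairs of parameter
values that some input separates. Hence, for fixed $(c,A,R)$, almost every
support with $2(k+m+1)+1$ points has the same identified sets as the support
$\R^k$, to which Theorems~\ref{th:main}--\ref{th:fixedR} apply.

\subsection{Decomposition of structural parameters}

Suppose now that $y^*$ is Poisson given $(x,\varepsilon,u)$. As shown by
\citet{morozov}, its factorial moment of order $r$ in the selected sample is
\[
\exp\Bigl\{r\beta_0^{str}+\frac{r^2\sigma^2}{2}+rx^\top\beta_x\Bigr\}
\frac{\Phi_m(c+Ax+r\delta;R)}{\Phi_m(c+Ax;R)}.
\]
This has the form \eqref{eq:mean}, so under A1, A2 and B3 our results apply to
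both $r=1$ and $r=2$. If $A$ has no zero row, the two intercepts are
identified, and they determine $\beta_0^{str}$ and $\sigma^2$. Under B4 the
correlations $\rho_j=\delta_j/\sigma$ are identified as well.

The second moment also reduces the ambiguity in Theorem~\ref{th:fixedR}(b). For
almost every $\delta$, an alternative $\widetilde\delta$ that matches both
moments satisfies
\[
c+\widetilde\delta=P_1(c+\delta),\qquad
c+2\widetilde\delta=P_2(c+2\delta),\qquad P_1,P_2\in\Gamma.
\]
Then $2(P_1-P_2)\delta=c+P_2c-2P_1c$. If $P_1\neq P_2$, this confines $\delta$
to a null set. If $P_1=P_2$, it gives $P_1c=c$ and
$\widetilde\delta=P_1\delta$. So, for almost every $\delta$, the only remaining
ambiguity is a relabeling that leaves the whole selection subsystem unchanged.

\section{Estimation by Poisson pseudo-maximum likelihood}

The two-step PPML estimator of \citet{morozov} has the population criterion
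\[
Q(\beta,\delta)=\E[\mu(x;\beta,\delta)-y^*\ln\mu(x;\beta,\delta)\mid Z=1].
\]
His consistency argument needs a unique minimum of $Q$, and a sandwich
covariance matrix needs a nonsingular Hessian. Neither property requires full
rank.

\begin{proposition}\label{pr:ppml}
Let A1, A2, B3 and B4 hold, and let $x$ be bounded. Then the true
$(\beta,\delta)$ is the unique minimizer of $Q$. If, in addition,
$(c_j+\delta_j,A_j)\neq-(c_l+\delta_l,A_l)$ for all $j\neq l$, the Hessian of
$Q$ at this point is positive definite.
\end{proposition}

The additional condition holds automatically unless two rows of $A$ are exactly
opposite. The proof is in Appendix~\ref{app:ppml}.

\section{Examples}\label{sec:examples}

\subsection{Two selection equations}

For $m=2$, under A1, A2 and B3, identification can be settled at every
parameter value. The rank condition A4 covers only the part of the first line
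below in which the rows are not proportional.

\begin{center}
\small
\begin{tabular}{ll}
\toprule
Selection subsystem & What is identified\\
\midrule
$A_1\neq A_2$, both nonzero & $(\beta,\delta)$\\
$A_1=A_2\neq0$ & $\beta$, and $c+\delta$ up to the order of its entries\\
Exactly one zero row, $R_{12}\neq0$ & $(\beta,\delta)$\\
Exactly one zero row, $R_{12}=0$ & $\beta_x$, but neither $\beta_0$ nor the vector $\delta$\\
$A=0$ & $\beta_x$, but neither $\beta_0$ nor the vector $\delta$\\
\bottomrule
\end{tabular}
\end{center}

The second and third lines are verified at the end of Appendix~\ref{app:zero}.
The others follow from Theorems~\ref{th:main} and~\ref{th:fixedR}(a).

\subsection{An exceptional parameter value}

Let $m=5$, $k=1$ and $A=(1,1,0,0,0)^\top$. Let $R_{13}=R_{34}=1/4$ and
$R_{23}=R_{35}=-1/4$, with all other correlations zero. Then $R$ is positive
definite, there is one block, and $\Gamma$ is trivial. By
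Theorem~\ref{th:fixedR}, almost every parameter value is identified.

Now take $c+\delta=(0,0,0,s,s)^\top$. The vector $(u_2,u_1,-u_3,u_5,u_4)$ has
the same distribution as $u$, so the third constraint halves the probability of
the other four:
\[
\Phi_5(c+Ax+\delta;R)=\tfrac12\,\Phi(x)^2\,\Phi(s)^2 .
\]
Any change in $s$ can be absorbed by $\beta_0$, and the identified set contains
a curve.

\section{Conclusion}

Under joint normality and with an identified selection subsystem, the Poisson
model with multivariate sample selection needs neither a full-rank coefficient
matrix nor continuous regressors. On a sufficiently large finite grid the
slopes are always identified. Nonzero and distinct rows are exactly what
guarantees identification of the remaining outcome parameters for every
correlation structure.

These results rest on functional form and do not imply that estimates are
precise in finite samples. Natural next steps are to find the exact growth rate
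of the support threshold and to describe the exceptional parameter values in
Theorem~\ref{th:fixedR}.

\begin{thebibliography}{99}

\bibitem[Aomoto(1977)]{aomoto}
Aomoto, K. (1977). Analytic structure of Schl\"afli function.
\emph{Nagoya Mathematical Journal}, 68:1--16.

\bibitem[Chen(1977)]{chen}
Chen, K.-T. (1977). Iterated path integrals.
\emph{Bulletin of the American Mathematical Society}, 83:831--879.

\bibitem[Deneufch\^atel et al.(2011)]{deneufchatel}
Deneufch\^atel, M., Duchamp, G. H. E., Hoang Ngoc Minh, and Solomon, A. I.
(2011). Independence of hyperlogarithms over function fields via algebraic
combinatorics. arXiv:1101.4497.

\bibitem[Dolgikh and Potanin(2026)]{dolgikh}
Dolgikh, S. and Potanin, B. (2026). Identification and maximum likelihood
estimation of sequential multivariate probit models and their extensions.
arXiv:2612.27537.

\bibitem[G\"artner et al.(2012)]{gartner}
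G\"artner, B., Jaggi, M., and Maria, C. (2012). An exponential lower bound on
the complexity of regularization paths.
\emph{Journal of Computational Geometry}, 3:168--195.

\bibitem[Greene(1994)]{greene}
Greene, W. H. (1994). Accounting for excess zeros and sample selection in
Poisson and negative binomial regression models. Working paper, New York
University.

\bibitem[Han and Lee(2019)]{hanlee}
Han, S. and Lee, S. (2019). Estimation in a generalization of bivariate probit
models with dummy endogenous regressors.
\emph{Journal of Applied Econometrics}, 34:994--1015.

\bibitem[Heckman(1979)]{heckman}
Heckman, J. J. (1979). Sample selection bias as a specification error.
\emph{Econometrica}, 47:153--161.

\bibitem[Honor\'e and Hu(2020)]{honore}
Honor\'e, B. E. and Hu, L. (2020). Selection without exclusion.
\emph{Econometrica}, 88:1007--1029.

\bibitem[Kim(2026)]{kim}
Kim, D. (2026). Identification and estimation of semiparametric multilayered
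sample selection models. arXiv:2605.25519.

\bibitem[Koiran et al.(2015)]{koiran}
Koiran, P., Portier, N., and Tavenas, S. (2015). A Wronskian approach to the
real $\tau$-conjecture. \emph{Journal of Symbolic Computation}, 68:195--214.
Theorem numbers refer to arXiv:1205.1015.

\bibitem[Koyama and Takemura(2015)]{koyama}
Koyama, T. and Takemura, A. (2015). Calculation of orthant probabilities by the
holonomic gradient method.
\emph{Japan Journal of Industrial and Applied Mathematics}, 32:187--204.

\bibitem[Mairal and Yu(2012)]{mairal}
Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso regularization
path. arXiv:1205.0079.

\bibitem[Morozov(2026)]{morozov}
Morozov, K. O. (2026). Poisson regression under multivariate sample selection.
arXiv:2609.21056.

\bibitem[Pr\'ekopa(1973)]{prekopa}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions.
\emph{Acta Scientiarum Mathematicarum}, 34:335--343.

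\bibitem[Sontag(2002)]{sontag}
Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$
experiments are enough for identification.
\emph{Journal of Nonlinear Science}, 12:553--583.

\bibitem[Telgarsky(2016)]{telgarsky}
Telgarsky, M. (2016). Benefits of depth in neural networks.
\emph{Conference on Learning Theory}, 1517--1539.

\bibitem[Terza(1998)]{terza}
Terza, J. V. (1998). Estimating count data models with endogenous switching:
Sample selection and endogenous treatment effects.
\emph{Journal of Econometrics}, 84:129--154.

\bibitem[Voorhoeve and van der Poorten(1975)]{voorhoeve}
Voorhoeve, M. and van der Poorten, A. J. (1975). Wronskian determinants and the
zeros of certain functions. \emph{Indagationes Mathematicae}, 37:417--424.

\end{thebibliography}

\appendix

\section{Orthant probabilities along a line}\label{app:line}

\subsection{Iterated normal integrals}

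A \emph{letter} is a pair $\ell=(\alpha,\lambda)$ with $\alpha\in\R$ and
\emph{slope} $\lambda>0$. Put $\omega_\ell(t)=\lambda\phi(\alpha+\lambda t)$,
where $\phi$ is the standard normal density. A \emph{word} $w$ is a finite
sequence of letters. Define
\[
I_\emptyset(t)=1,\qquad I_{\ell w}(t)=\int_0^t\omega_\ell(s)I_w(s)\,ds .
\]
Let $\mathcal E$ be the ring of finite sums $\sum_ip_i(t)e^{q_i(t)}$, where
$p_i$ and $q_i$ are real polynomials, the $q_i$ are distinct, and $q_i(0)=0$.
We use two elementary facts.

\begin{itemize}
\item[(E1)] A sum in which some $p_i$ is nonzero can be turned into the
constant $1$ by differentiations and multiplications by elements of
$\mathcal E$. In particular, it is not the zero function.
\end{itemize}
Indeed, discard the zero terms, multiply by $e^{-q_1}$ and differentiate
$\deg p_1+1$ times. This removes the first term and no other, because
$(pe^q)'=(p'+q'p)e^q$ and $p'+q'p\neq0$ when $p\neq0$ and $q$ is nonconstant.
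When only one term $pe^q$ is left, multiply by $e^{-q}$, differentiate
$\deg p$ times and rescale.

\begin{itemize}
\item[(E2)] If $F\in\mathcal E$ and $F'$ is a finite sum
$\sum_\ell\kappa_\ell\omega_\ell$ with constants $\kappa_\ell$, then all
$\kappa_\ell$ are zero.
\end{itemize}
Indeed, $\omega_\ell$ is a positive multiple of $e^{q_\ell}$ with
$q_\ell=-\lambda^2t^2/2-\alpha\lambda t$, and different letters have different
$q_\ell$. The coefficient of $e^{q_\ell}$ in $F'$ has the form $p'+q_\ell'p$,
which is either zero or nonconstant.

The next proof follows that of Theorem~1 in \citet{deneufchatel}, with (E1) in
place of division.

\begin{lemma}\label{lem:indep}
If a finite sum $\sum_wF_wI_w$ with $F_w\in\mathcal E$ vanishes on $\R$, then
all $F_w$ are zero.
\end{lemma}

\begin{proof}
Suppose not. Among the nontrivial relations, choose one whose longest word has
the smallest length $n$ and which, subject to this, has the fewest words of
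length $n$. Differentiating a relation gives a relation with coefficients
\begin{equation}\label{eq:diffrel}
F_w'+\sum_\ell\omega_\ell F_{\ell w}.
\end{equation}
For words of length $n$ this is just $F_w'$, and no longer words appear. By
(E1), we may therefore assume that $F_{w_0}=1$ for some $w_0$ of length $n$.
Then $n\geq1$, since otherwise the relation reads $1=0$.

One more differentiation removes $w_0$. By minimality, all the coefficients
\eqref{eq:diffrel} are then zero. Hence $F_w$ is constant for every word of
length $n$. Write $w_0=\ell_0w_1$. Then
$F_{w_1}'=-\sum_\ell F_{\ell w_1}\omega_\ell$ with constant coefficients, and
$F_{\ell_0w_1}=1$. This contradicts (E2).
\end{proof}

\subsection{Expansion of an orthant probability}

An \emph{orthant function} of order $m$ is a function
$f(t)=\Phi_m(b+at;R)$, where $a,b\in\R^m$ and $R$ is a positive definite
correlation matrix. We put $\Phi_0=1$, omit $R$ when it is fixed, and let
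$U\sim\mathcal N(0,R)$. Conditioning on $U_j$ gives
\begin{equation}\label{eq:partial}
(\partial_j\Phi_m)(b+at)=\phi(b_j+a_jt)f_j(t),
\end{equation}
where $f_j>0$ is an orthant function of order $m-1$. Its correlations are the
partial correlations given $U_j$, and its intercepts and slopes are
\begin{equation}\label{eq:cond}
\frac{b_l-R_{lj}b_j}{\sqrt{1-R_{lj}^2}},\qquad
\frac{a_l-R_{lj}a_j}{\sqrt{1-R_{lj}^2}},\qquad l\neq j .
\end{equation}
For $a_j\neq0$, put $s_j=\sgn a_j$ and $\ell_j(b)=(s_jb_j,|a_j|)$. Since $\phi$
is even,
\[
f'=\sum_{j:\,a_j\neq0}s_j\,\omega_{\ell_j(b)}\,f_j .
\]
Integration and induction on $m$ show that $f=\sum_w\langle f,w\rangle I_w$, a
finite sum over words of length at most $m$ with real coefficients
$\langle f,w\rangle$. The coefficients are unique by Lemma~\ref{lem:indep}.
Collecting the words that begin with a given letter $\ell$, we obtain
\begin{equation}\label{eq:D}
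D_\ell f:=\sum_w\langle f,\ell w\rangle I_w=\sum_{j:\,\ell_j(b)=\ell}s_jf_j .
\end{equation}

\begin{lemma}\label{lem:ratio}
Let $f$ and $\widetilde f$ be orthant functions of any orders, and let
$f(t)=e^{\kappa+\theta t}\widetilde f(t)$ on $\R$. Then $\theta=0$ and
$\langle f,w\rangle=e^\kappa\langle\widetilde f,w\rangle$ for all $w$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:indep},
$\langle f,w\rangle=e^{\kappa+\theta t}\langle\widetilde f,w\rangle$ for all $w$
and $t$. Since $f>0$, some coefficient is nonzero, and so $\theta=0$.
\end{proof}

We also need the coefficients of the longest words. For an ordering
$\pi=(j_1,\ldots,j_m)$ of the equations, let $L_\pi$ be the invertible matrix
such that $(L_\pi U)_i$ is the standardized residual of $U_{j_i}$ given
$U_{j_1},\ldots,U_{j_{i-1}}$. Call $\pi$ \emph{admissible} if $L_\pi a$ has no
zero entry. For admissible $\pi$, put
\[
s_\pi=\prod_i\sgn(L_\pi a)_i,\qquad
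M_\pi=\operatorname{diag}(\sgn L_\pi a)\,L_\pi .
\]
Let $w_\pi(b)$ be the word whose $i$th letter is
$((M_\pi b)_i,(M_\pi a)_i)$. The \emph{profile} of a word is its sequence of
slopes. The profile of $w_\pi(b)$ is $M_\pi a$, which does not depend on $b$.
Applying \eqref{eq:D} and \eqref{eq:cond} $m$ times gives
\begin{equation}\label{eq:top}
\langle f,w\rangle=\sum_{\pi\text{ admissible}:\ w_\pi(b)=w}s_\pi
\qquad\text{for words of length }m .
\end{equation}

\begin{lemma}\label{lem:concave}
The function $\ln\Phi_m$ is strictly concave. In particular, if
$d=b^2-b^1$ and $d^\top\nabla\Phi_m(b^1)=d^\top\nabla\Phi_m(b^2)=0$, then
$d=0$.
\end{lemma}

\begin{proof}
The function is real analytic. It is concave because the distribution function
of a log-concave density is log-concave \citep{prekopa}. If it were affine on a
segment, it would be affine on the whole line through that segment. Being
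negative, it would be constant there. But in at least one direction along any
line some coordinate tends to $-\infty$, so that $\Phi_m\to0$. This proves
strict concavity. A strictly concave function on a line has at most one
stationary point, which gives the last claim.
\end{proof}

\section{Extension from a finite support}\label{app:finite}

Let $\zeta(h)$ be the number of distinct real zeros of $h$. Let
$h_1,\ldots,h_r$ be linearly independent real-analytic functions on $\R$, and
let $W_s$ be the Wronskian of the first $s$ of them, which is not identically
zero. Theorem~9 of \citet{koiran} gives
\begin{equation}\label{eq:kpt}
\zeta(h_1+\cdots+h_r)\leq r-1+2\sum_{s=1}^r\zeta(W_s).
\end{equation}
The same bound holds for any nonzero linear combination $h$. To see this, drop
the last functions until the coefficient of $h_r$ is nonzero, and replace $h_r$
by $h-h_1-\cdots-h_{r-1}$. This only multiplies $W_r$ by a nonzero constant.

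\begin{lemma}\label{lem:zeros}
Let $g'=T(t)g$, where $T$ is an upper triangular $n\times n$ matrix of
polynomials of degree at most one, and let $p\in\R^n$. Then $p^\top g$ either
vanishes identically or has fewer than $(n^3+2n)/3$ real zeros.
\end{lemma}

\begin{proof}
The fundamental matrix $Y$ with $Y(0)$ equal to the identity is analytic and
upper triangular, and its diagonal entries have no zeros. Let $Y_j$ be its
columns and $h_j=p^\top Y_j$. Whenever $h_j$ is a linear combination of
$h_1,\ldots,h_{j-1}$, subtract the same combination of earlier columns from
$Y_j$. This makes $h_j=0$ and preserves the triangular form and the diagonal.
The remaining functions $h_{i_1},\ldots,h_{i_r}$, with $i_1<\cdots<i_r$, are
linearly independent, and $p^\top g$ lies in their span.

The derivative of order $d$ of $h_j$ is $p_d^\top Y_j$, where $p_0=p$ and
$p_{d+1}=p_d'+T^\top p_d$. The entries of $p_d$ are polynomials of degree at
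most $d$. Fix $s\leq r$, and put $i=i_s$, $J=\{i_1,\ldots,i_s\}$ and
$K=\{1,\ldots,i\}\setminus J$. Form an $i\times i$ matrix $G$ as follows. Its
first $s$ rows are the first $i$ coordinates of $p_0,\ldots,p_{s-1}$, and its
other rows are the unit vectors with indices in $K$. Let $Y^{[i]}$ be the
leading $i\times i$ block of $Y$.

Column $j$ of $GY^{[i]}$ begins with $h_j$ and its first $s-1$ derivatives,
which vanish for $j\in K$. Hence, with $W_s$ the Wronskian of
$h_{i_1},\ldots,h_{i_s}$,
\[
\det G\prod_{j\leq i}Y_{jj}=\det(GY^{[i]})=\pm W_s\prod_{j\in K}Y_{jj}.
\]
So $W_s$ has the same zeros as the nonzero polynomial $\det G$, whose degree is
at most $\binom s2$. By \eqref{eq:kpt}, a nonzero $p^\top g$ has at most
$r-1+2\binom{r+1}{3}=(r^3+2r)/3-1$ zeros, and $r\leq n$.
\end{proof}

\begin{lemma}\label{lem:grid}
Consider a function on $\R^k$ of one of the two forms
\begin{gather*}
\Phi_{m_1}(b+Ax;R)-e^{\kappa+x^\top\theta}
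\Phi_{m_2}(\widetilde b+\widetilde Ax;\widetilde R),\qquad m_1,m_2\leq m,\\
(\kappa+x^\top\theta)\Phi_m(b+Ax;R)+d^\top(\nabla\Phi_m)(b+Ax;R).
\end{gather*}
If it vanishes on a grid as in B3, it vanishes on $\R^k$.
\end{lemma}

\begin{proof}
First let $k=1$, and write $t$ for $x$ and $a$ for $A$. For a set $S$ of
equations, put $g_S(t)=(\prod_{j\in S}\partial_j\,\Phi_m)(b+at)$. This is the
density of $U_S$ at $b_S+a_St$, multiplied by the conditional probability of
the other inequalities. Differentiating the two factors gives
\[
g_S'=-a_S^\top R_{SS}^{-1}(b_S+a_St)\,g_S
+\sum_{j\notin S}\bigl(a_j-R_{jS}R_{SS}^{-1}a_S\bigr)g_{S\cup\{j\}} .
\]
If the sets are ordered by size, $g=(g_S)$ solves a system of the kind in
Lemma~\ref{lem:zeros}. So do the stacked vectors
$(g,e^{\kappa+\theta t}\widetilde g)$ and $(tg,g)$, each of dimension at most
$2^{m+1}$. The two functions in the lemma are constant linear combinations of
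the entries of these vectors. For $n=2^{m+1}$ we have
$(n^3+2n)/3\leq3\cdot8^m$, which proves the claim for $k=1$.

For general $k$, the restriction of either function to a line has the same
form. Apply the case $k=1$ to replace $T_1$ by $\R$, then $T_2$ by $\R$, and so
on.
\end{proof}

\section{Identification without the rank condition}\label{app:main}

Let $(\beta,\delta)$ and $(\widetilde\beta,\widetilde\delta)$ give the same
conditional mean on the support. Put $b=c+\delta$,
$\widetilde b=c+\widetilde\delta$, $\kappa=\widetilde\beta_0-\beta_0$ and
$\theta=\widetilde\beta_x-\beta_x$. By Lemma~\ref{lem:grid},
\begin{equation}\label{eq:equiv}
\Phi_m(b+Ax)=e^{\kappa+x^\top\theta}\,\Phi_m(\widetilde b+Ax)
\qquad\text{for all }x\in\R^k .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: slopes.} Restrict \eqref{eq:equiv} to each coordinate axis.
Lemma~\ref{lem:ratio} gives $\theta=0$, which proves (a).

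Now choose $v$ outside finitely many hyperplanes, so that $a=Av$ has $a_j=0$
only if $A_j=0$, and $a_j=a_l$ only if $A_j=A_l$. With
$f(t)=\Phi_m(b+at)$ and $\widetilde f(t)=\Phi_m(\widetilde b+at)$, we have
\begin{equation}\label{eq:ff}
f=e^\kappa\widetilde f,\qquad
\langle f,w\rangle=e^\kappa\langle\widetilde f,w\rangle\quad\text{for all }w .
\end{equation}
In Steps 2--4, $A$ has no zero row, so all $a_j$ are nonzero.

\emph{Step 2: the intercept.} Add the coefficients of all words of length $m$
with a given profile $\Lambda$. By \eqref{eq:top}, the result is
\[
S(\Lambda)=\sum_{\pi\text{ admissible}:\ M_\pi a=\Lambda}s_\pi
\]
for both $f$ and $\widetilde f$. Hence $\kappa=0$ as soon as some $S(\Lambda)$
is nonzero.

Replacing $(U_j,a_j)$ by $(-U_j,-a_j)$ changes the sign of exactly one entry of
each $L_\pi a$, and so it changes the sign of every $S(\Lambda)$. To find a
nonzero $S(\Lambda)$, we may therefore assume that all $a_j$ are positive. Let
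$\Lambda$ be the lexicographically smallest of the $m!$ vectors $|L_\pi a|$,
with absolute values taken entrywise. Any ordering that attains $\Lambda$
starts with an index $j$ for which $a_j$ is smallest. Then
$a_l-R_{lj}a_j>0$ for all $l\neq j$, so all slopes in \eqref{eq:cond} are
positive. The rest of the ordering is lexicographically minimal for $f_j$. By
induction, all entries of $L_\pi a$ are positive. Thus every ordering that
attains $\Lambda$ is admissible with $s_\pi=1$, and $S(\Lambda)>0$.

\emph{Step 3: finiteness.} Call $\widetilde b$ a \emph{solution} if
$\Phi_m(\widetilde b+at)=f(t)$ for all $t$. Let $\mathcal L$ be the finite set
of letters with $D_\ell f\neq0$. A solution splits the equations into classes
on which the letter $\ell_j(\widetilde b)$ is the same. Its \emph{type} records
this partition, which classes have their letter in $\mathcal L$, and the
letters of those classes. There are finitely many types. We show that each type
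contains at most one solution.

Let $b^1$ and $b^2$ have the same type, and put $d=b^2-b^1$. On a class whose
letter is in $\mathcal L$, we have $d_j=0$. On any other class $C$, we have
$d_j=\tau_Cs_j$ for some number $\tau_C$. Let $\ell=(\alpha,\lambda)$ be the
letter of $C$ under $b^i$, where $i\in\{1,2\}$. Since $\ell\notin\mathcal L$,
equations \eqref{eq:partial} and \eqref{eq:D}, applied to $b^i$, give
\[
\sum_{j\in C}s_j\,\partial_j\Phi_m(b^i)=\phi(\alpha)\,(D_\ell f)(0)=0 .
\]
Hence $d^\top\nabla\Phi_m(b^i)=0$ for $i=1,2$, and $d=0$ by
Lemma~\ref{lem:concave}. This completes the proof of (b).

\emph{Step 4: uniqueness.} Under B4 the $a_j$ are distinct. We show that $f$
then determines the type. Fix a value $\lambda$ among the $|a_j|$.

If only one equation has $|a_j|=\lambda$, it forms a class. Since $f_j>0$, its
letter is the only element of $\mathcal L$ with slope $\lambda$.

Otherwise there are exactly two such equations, with $a_j=\lambda=-a_l$. By
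\eqref{eq:D}, they lie in different classes if and only if $\mathcal L$
contains two letters with slope $\lambda$. In that case the letter of $j$ is
the one with $D_\ell f>0$, and the letter of $l$ is the one with $D_\ell f<0$.
If they form one class, its letter is the element of $\mathcal L$ with slope
$\lambda$ when there is one, and lies outside $\mathcal L$ when there is none.

So all solutions have the type of $b$. Step 3 gives $\widetilde b=b$, which
proves (c).

\emph{Step 5: necessity.} If $R$ is the identity matrix, then
$\Phi_m(b+Ax)=\prod_j\Phi(b_j+A_jx)$. If $A_j=0$, any change in $b_j$ can be
offset by a change in $\beta_0$. If $A_j=A_l$ and $b_j\neq b_l$, exchanging
$b_j$ and $b_l$ changes $\delta$ but not the conditional mean.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:line}]
On the line $x_0+tv$, the function \eqref{eq:mean} is the conditional mean of a
model with one regressor $t$, selection intercepts $c+Ax_0$ and coefficients
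$Av$. Theorem~\ref{th:main}(c) gives $\widetilde\delta=\delta$. Then
$\kappa+x^\top\theta=0$ on the support. The support is not contained in a
hyperplane, so $\kappa=0$ and $\theta=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slopes}]
By \eqref{eq:mean},
$\E[Zy^*\mid x]=e^{\beta_0+x^\top\beta_x}\Phi_m(b+Ax;R)$, with each model's own
order and parameters. Lemmas~\ref{lem:grid} and~\ref{lem:ratio} allow these to
differ on the two sides, so Step 1 applies.
\end{proof}

\section{Identification with zero or repeated rows}\label{app:zero}

We keep the notation of Appendix~\ref{app:main}, including the vector $a=Av$.
The equality $\theta=0$ and equation \eqref{eq:ff} hold for every $A$.

\begin{proof}[Proof of Theorem~\ref{th:aeR}]
If $m=1$, or if $m=2$ and both rows are nonzero, Theorem~\ref{th:main}(c)
applies. So assume that $m\geq3$, or that $m=2$ and exactly one $a_j$ is zero.

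For a set $S$ of equations, put $q_S(R)=a_S^\top R_{SS}^{-1}a_S$. This is a
rational function of the correlations within $S$, and it is constant if
$|S|\leq1$ or $a_S=0$. Suppose that $|S|\geq2$ and that $a_l\neq0$ for some
$l\in S$. Then $q_S$ depends on $R_{jl}$ for every other $j\in S$. Indeed, when
all other correlations are zero, it equals a constant plus the nonconstant
function
\[
\frac{a_j^2-2R_{jl}a_ja_l+a_l^2}{1-R_{jl}^2}.
\]
So the function $q_S$ determines such a set $S$. Outside a null set of matrices
$R$, which depends only on $a$, we therefore have
\begin{equation}\label{eq:generic}
q_S(R)\neq q_{S'}(R)\qquad
\text{whenever }|S|\geq2,\ a_S\neq0,\ S'\neq S .
\end{equation}

Fix such an $R$. The sum of squares of the first $i$ entries of $L_\pi a$ is
$q_{\{j_1,\ldots,j_i\}}$. By \eqref{eq:generic}, every ordering with
$a_{j_1}\neq0$ is admissible, and its profile determines the sets
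$\{j_1,\ldots,j_i\}$ for $i\geq2$. The only other ordering that can have this
profile is obtained by exchanging $j_1$ and $j_2$. It does so exactly when
$|a_{j_1}|=|a_{j_2}|$.

If the $|a_j|$ are not all equal, choose $\pi$ with $|a_{j_1}|>|a_{j_2}|$. By
\eqref{eq:top}, $w_\pi(b)$ is the only word with this profile that has a
nonzero coefficient in $f$. The same is true of $w_\pi(\widetilde b)$ in
$\widetilde f$. Hence $M_\pi b=M_\pi\widetilde b$, and $\widetilde b=b$.

If the $|a_j|$ are all equal, then $m\geq3$. Take $j\neq l$ and two orderings
that begin with $(j,l)$ and $(l,j)$ and agree afterwards. They have the same
profile. They also have the same sign $s_\pi$, because in both the first two
entries of $L_\pi a$ have signs $s_j$ and $s_l$ in some order, and the later
entries coincide. So their terms in \eqref{eq:top} do not cancel. Comparing the
first letters of the words with this profile gives
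$\{s_jb_j,s_lb_l\}=\{s_j\widetilde b_j,s_l\widetilde b_l\}$. Thus any two of
the numbers $s_j(b_j-\widetilde b_j)$ add up to zero. Since $m\geq3$, all of
them are zero.

In both cases $\widetilde b=b$, and then $\kappa=0$ by \eqref{eq:ff}.

Finally, if $A=0$, the selection correction is a constant that can be absorbed
by $\beta_0$. If $m=2$ and $A_1=A_2$, exchanging $b_1$ and $b_2$ leaves the
conditional mean unchanged, since $\Phi_2$ is symmetric in its arguments.
\end{proof}

\begin{lemma}\label{lem:admissible}
If every block contains an index $j$ with $a_j\neq0$, an admissible ordering
exists.
\end{lemma}

\begin{proof}
Put $p=R^{-1}a\neq0$. The last entry of $L_\pi a$ is a positive multiple of
$p_{j_m}$, and the other entries are those of the subsystem without equation
$j_m$. By induction on $m$, it is enough to find $l$ with $p_l\neq0$ whose
removal preserves the hypothesis.

Suppose that there is none. Then each $l$ with $p_l\neq0$ leaves, after its
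removal, a block $B$ with $a_B=0$. Choose such a pair $(l,B)$ with $|B|$
smallest. The set $B$ is not a block of the full system, so $R_{Bl}\neq0$. From
\[
0=a_B=R_{BB}p_B+R_{Bl}p_l
\]
we get $p_j\neq0$ for some $j\in B$. Let $K$ be the block of the full system
that contains $l$ and $B$. The set $K\setminus B$ is connected, and $a$ does
not vanish on it. Hence, after the removal of $j$, a block on which $a$
vanishes must lie in $B\setminus\{j\}$. This contradicts the choice of $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixedR}]
(a) The function $\Phi_m$ is a product over the blocks. The factor of a block
$K$ with zero rows does not depend on $x$ and is strictly increasing in each
entry of $\delta_K$. Any change in it can be offset by $\beta_0$.

(b) For $P\in\Gamma$ we have
$\Phi_m(Pb+Ax)=\Phi_m(P(b+Ax))=\Phi_m(b+Ax)$. So the listed pairs belong to the
identified set.

For the converse, let $\Pi$ be the set of admissible orderings. It is nonempty
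by Lemma~\ref{lem:admissible}. The matrices $M_\pi$ are distinct, because the
first $i$ rows of $M_\pi$ involve exactly the coordinates $j_1,\ldots,j_i$. We
exclude the following values of $b$:
\begin{itemize}
\item those with $M_\pi b=M_{\pi'}b$ for some $\pi\neq\pi'$ in $\Pi$;
\item those with $\Phi_m(Mb)=\Phi_m(b)$ for some $M=M_{\pi'}^{-1}M_\pi$,
$\pi,\pi'\in\Pi$, for which this equality is not an identity in $b$.
\end{itemize}
This is a finite union of zero sets of nonzero analytic functions, so it is a
null set.

For any other $b$, equation \eqref{eq:top} shows that exactly $|\Pi|$ words of
length $m$ have nonzero coefficients in $f$, and these coefficients are
$\pm1$. The same words have nonzero coefficients in $\widetilde f$. So the
words $w_\pi(\widetilde b)$ are also distinct and have coefficients $\pm1$.
Hence $\kappa=0$. Moreover, $w_\pi(b)=w_{\pi'}(\widetilde b)$ for some
$\pi,\pi'\in\Pi$. With $M=M_{\pi'}^{-1}M_\pi$, this means that
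$\widetilde b=Mb$ and $Ma=a$. Setting $t=0$ in \eqref{eq:ff} gives
$\Phi_m(Mb)=\Phi_m(b)$. By the choice of $b$,
\begin{equation}\label{eq:M}
\Phi_m(M\eta)=\Phi_m(\eta)\qquad\text{for all }\eta\in\R^m .
\end{equation}

As $s\to+\infty$, $\Phi_m(s\eta)$ tends to one exactly when all entries of
$\eta$ are positive. So $M$ maps the positive orthant onto itself and permutes
its edges. It is therefore a permutation matrix times a positive diagonal
matrix. Sending all but one coordinate to $+\infty$ in \eqref{eq:M} shows that
the diagonal entries equal one. Now \eqref{eq:M} says that $M^{-1}U$ and $U$
have the same distribution, so $MRM^\top=R$. Finally, $Ma=a$ gives $MA=A$ by
the choice of $v$. Thus $M\in\Gamma$.

If $\Gamma$ contains a matrix $P$ other than the identity, then $Pb\neq b$ for
almost every $b$. This gives the last statement of the theorem.
\end{proof}

It remains to verify two lines of the table in Section~\ref{sec:examples}. If
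$A_1=A_2\neq0$, the two terms in \eqref{eq:D} have the same sign. Hence $f$
determines the set $\{\ell_1(b),\ell_2(b)\}$, and so it determines $b$ up to
order. The vector $\beta$ is identified by Theorem~\ref{th:main}(b). If
$A_1\neq0=A_2$ and $R_{12}\neq0$, the only admissible ordering is $\pi=(1,2)$.
Then \eqref{eq:top} and \eqref{eq:ff} give $M_\pi\widetilde b=M_\pi b$ and
$\kappa=0$.

\section{Lower bound for the size of the support}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
By Laplace's method and duality for quadratic programs,
\begin{equation}\label{eq:laplace}
\begin{aligned}
V(\eta):=\lim_{s\to\infty}\frac{\ln\Phi_m(s\eta;R)}{s^2}
&=-\min_{u\leq\eta}\tfrac12u^\top R^{-1}u\\
&=\min_{\nu\geq0}\bigl\{\tfrac12\nu^\top R\nu+\nu^\top\eta\bigr\}.
\end{aligned}
\end{equation}
The minimizer $\nu(\eta)$ is unique, so $V$ is differentiable with gradient
$\nu(\eta)$. The optimality conditions are
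$\nu_j=[-\eta_j-\sum_{l\neq j}R_{jl}\nu_l]_+$, where $[\,\cdot\,]_+$ is the
positive part.

For $\tau\in(0,1/2)$, put
\[
R_{jl}=2(2\tau)^{|j-l|}\quad(j\neq l),\qquad \eta_j(t)=\tau^j(1-2^jt).
\]
The matrix $R$ is positive definite for small $\tau$. In terms of
$\xi_j=\tau^{-j}\nu_j(\eta(t))$, the optimality conditions become
\[
\xi_j=\Bigl[2^jt-1-\sum_{l<j}2^{j-l+1}\xi_l
-\sum_{l>j}2^{l-j+1}\tau^{2(l-j)}\xi_l\Bigr]_+ .
\]
For $t\in[0,1]$ we have $0\leq\xi_j\leq2^j$, so the last sum tends to zero with
$\tau$. By induction on $j$,
\[
\xi_j\to[2p_{j-1}-1]_+,\qquad\text{where}\quad
p_0=t,\quad p_j=2p_{j-1}-2[2p_{j-1}-1]_+ .
\]
The recursion for $p_j$ is the tent map. At the points $t_i=i/2^{m-1}$,
$i=0,\ldots,2^{m-1}$, the value $p_{m-1}$ is $0$ for even $i$ and $1$ for odd
$i$. The limit of $\xi_m$ takes the same values.

Fix $\tau$ so small that $\nu_m(\eta(t_i))-\tau^m/2$ is negative for even $i$
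and positive for odd $i$. Let $e_m$ be the last unit vector. Since
$\partial_mV=\nu_m$, we can fix $h>0$ so small that
\[
V(\eta(t_i)+he_m)-V(\eta(t_i))-h\tau^m/2
\]
has the same signs. By \eqref{eq:laplace}, for large $s$ the function
\[
t\mapsto\ln\Phi_m(s\eta(t)+she_m)-\ln\Phi_m(s\eta(t))-\kappa,
\qquad \kappa=s^2h\tau^m/2,
\]
also has these signs at the points $t_i$. It therefore has at least $2^{m-1}$
zeros. Take $2^{m-1}$ of them as the support.

Set $c_j=s\tau^j$, $A_j=-s(2\tau)^j$ and $\delta=she_m$, so that
$c+At=s\eta(t)$. The coefficients $A_j$ are nonzero and distinct, and A1 holds
when all $z_j$ are observed. On the support, the ratio in \eqref{eq:mean}
equals $e^\kappa$. Hence $(\beta_0,\beta_x,\delta)$ and
$(\beta_0+\kappa,\beta_x,0)$ have the same conditional mean.
\end{proof}

\section{Properties of the PPML criterion}\label{app:ppml}

\begin{proof}[Proof of Proposition~\ref{pr:ppml}]
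Selection has positive probability at every $x$, so the support of $x$ does not
change when we condition on $Z=1$. Since $x$ is bounded, the expectations below
are finite and can be differentiated under the integral sign. Let $\mu$ be the
true conditional mean and $\widetilde\mu$ another one. As in \citet{morozov},
\[
Q(\widetilde\beta,\widetilde\delta)-Q(\beta,\delta)
=\E\Bigl[\mu\Bigl(\frac{\widetilde\mu}{\mu}-1
-\ln\frac{\widetilde\mu}{\mu}\Bigr)\Bigm|Z=1\Bigr].
\]
This is positive unless $\widetilde\mu=\mu$ on the support, so the first claim
follows from Theorem~\ref{th:main}(c).

The Hessian at the true value is
$\E[\mu\,(\nabla\ln\mu)(\nabla\ln\mu)^\top\mid Z=1]$, with gradients taken in
$(\beta_0,\beta_x,\delta)$. A null vector $(\kappa,\theta,d)$ satisfies
\begin{equation}\label{eq:null}
(\kappa+x^\top\theta)\Phi_m(b+Ax)+d^\top(\nabla\Phi_m)(b+Ax)=0
\end{equation}
on the support, and hence on $\R^k$ by Lemma~\ref{lem:grid}.

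By B4 and the additional condition, we can choose $v$ so that $a=Av$ has no
zero entry and the letters $\ell_j(b)$ are distinct. Put $x=tv$ in
\eqref{eq:null}. By \eqref{eq:partial} and Lemma~\ref{lem:indep}, for every
word $w$,
\[
(\kappa+t\,v^\top\theta)\langle f,w\rangle
+\sum_jd_j\langle f_j,w\rangle\,\phi(b_j+a_jt)=0 .
\]
Up to additive constants, the exponents of the $m$ densities are distinct and
nonzero. So (E1) gives $d_j\langle f_j,w\rangle=0$ for all $j$ and $w$. Since
$f_j>0$, we get $d=0$. Then \eqref{eq:null} gives $\kappa=0$ and $\theta=0$.
\end{proof}

\end{document}
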